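# Why Is Sortition Representative? A Shorter Proof with a Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sortition* fills a panel of $k$ seats by lottery. Suppose that the population lies in a metric space, and that each individual pays her distance to the $q$-th closest panelist. Ebadian, Kehne, Micha, Procaccia and Shah proved that for $q>k/2$, the optimal total cost is at least $\frac{k-q+1}{2k}$ times the expected total cost of a uniformly random panel. We give a proof of a few lines, which ranks the panelists once and serves every individual with the same $q$ of them. It needs no lower bound on the optimum, and it yields the larger ratio $\frac{k-q+1}{2k-q+1}$. This is the best bound that holds for all lotteries with equal selection probabilities.

## 1 Introduction

A body chosen by lot has no electoral mandate, so its claim to speak for a population must rest on the lottery itself. Two properties are usually offered in support.

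- *Fairness*: all individuals are equally likely to get a seat.
- *Representation*: individuals can expect to find people like themselves on the panel.

A uniformly random panel has the first property by construction. Ebadian et al. [1] made the second precise by placing the population in a metric space and charging each individual her distance to the $q$-th closest of the $k$ panelists. The *representation* of a lottery is the worst-case ratio of the optimal total cost to the lottery's expected total cost. Their main theorem [1, Theorem 1] states that uniform selection has representation at least $\frac12\cdot\frac{k-q+1}{k}$ whenever $q>k/2$. We ask: *How directly does representation follow from fairness?*

**Our approach.** The proof in [1], which is the only earlier one we know, passes through an auxiliary quantity: the sum $D$ of all pairwise distances in the population. It bounds the optimum from below in terms of $D$, by double counting. It then bounds the cost of the lottery from above in terms of $D$, by ranking the panel separately for each individual, and divides one estimate by the other.

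We dispense with $D$ and with both estimates. We rank the panelists once, by *what they themselves would pay under the optimal panel*, and use the first $q$ of them for everybody. If the last of these $q$ would pay $t$, then nobody's cost exceeds her cost under the optimal panel by more than $t$. Fairness makes this single number small on average.

**Our results.** Section 3 proves the main theorem of [1] in this way, with the stronger bound $\frac{k-q+1}{2k-q+1}$. For example, when $k$ is even and $q=k/2+1$, the guarantee rises from $1/4$ to $1/3$. We also show that some perfectly fair lottery attains the new bound exactly, and that uniform selection attains it in the limit of large panels.

Section 4, which is independent of Section 3, turns to $q\le k/2$. There, an argument of the same form shortens the analysis of the RANDOMREPLACE algorithm of [1].

**Related work.** Our proof keeps two elementary facts that are also used in [1], and proves both in place. The first is that two majorities of a panel share a member. Caragiannis, Shah and Voudouris [2] applied this to $q$-costs, and it is also familiar from median-of-means estimation in metric spaces [3]. The second is that the $q$-th smallest of $k$ nonnegative numbers is at most their sum divided by $k-q+1$. What changes is the list of numbers to which the second fact is applied.

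Ordering agents by their cost under an optimal committee appears in [2], in the analysis of voting rules. Bounding each cost by its optimal counterpart plus a common error term is also a known pattern. It occurs in the analysis of random dictatorship [4], in the bound of Caragiannis, Micha and Peters [5, Theorem 2] on the decisions of a fair panel, and in the analysis of RANDOMREPLACE in [1]. Our observation is that this pattern also proves the main theorem of [1]. Ebadian and Micha [6] study the same costs, but measure representation through the core.

## 2 Preliminaries

We use the model of [1]. The population is $N=\{1,\dots,n\}$, a *panel* is a subset of $N$ of size $k\le n$, and $1\le q\le k$. An *instance* is a population with a distance function $d$ that is nonnegative, symmetric, zero on the diagonal, and satisfies the triangle inequality.

The *$q$-cost* $c_q(i,P)$ of individual $i$ for panel $P$ is the $q$-th smallest of the $k$ distances $d(i,j)$, $j\in P$. Thus $c_q(i,P)\le x$ exactly when at least $q$ members of $P$ are within distance $x$ of $i$. The *social cost* of $P$ is $\mathrm{SC}_q(P)=\sum_{i\in N}c_q(i,P)$. A *selection algorithm* $\mathcal A$ maps each instance to a distribution over panels, and *uniform selection* $\mathcal U_k$ always returns the uniform distribution.

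**Fairness:** We write $\mathsf{fairness}(\mathcal A)\ge\phi$ if, in every instance, every individual is selected with probability at least $\phi k/n$. An algorithm is *perfectly fair* if all selection probabilities equal $k/n$, as they do under $\mathcal U_k$.

**Representation:** With the convention $0/0=1$,

$$
\mathsf{repr}_q(\mathcal A)=\inf_d\ \frac{\min_{P'}\mathrm{SC}_q(P')}{\mathbb E_{P\sim\mathcal A(d)}[\mathrm{SC}_q(P)]}.
$$

As in [1], our examples place several individuals at one point. To separate them, add $\eta>0$ to every distance between distinct individuals. Each cost changes by at most $\eta$, and the examples give the same conclusions as $\eta\to0$.

## 3 Representation from Perfect Fairness when $q>k/2$

**Theorem 1.** *Let $q>k/2$. Every perfectly fair algorithm $\mathcal A$, and in particular $\mathcal U_k$, satisfies*

$$
\mathsf{repr}_q(\mathcal A)\ \ge\ \frac{k-q+1}{2k-q+1}\ \ge\ \frac12\cdot\frac{k-q+1}{k}.
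$$

*Proof.* Let $P^*$ be an optimal panel and put $r_i=c_q(i,P^*)$. For any $i,j\in N$, a majority of $P^*$ is within $r_i$ of $i$ and a majority is within $r_j$ of $j$. These majorities share a member, so $d(i,j)\le r_i+r_j$.

Given the selected panel $P$, let $t$ be the $q$-th smallest of the numbers $r_j$, $j\in P$. At least $q$ panelists have $r_j\le t$, and at least $k-q+1$ have $r_j\ge t$. Hence, for every $i\in N$,

$$
c_q(i,P)\ \le\ r_i+t\ \le\ r_i+\frac1{k-q+1}\sum_{j\in P}r_j. \tag{1}
$$

By perfect fairness, $\sum_{j\in P}r_j$ has expectation $\frac kn\mathrm{SC}_q(P^*)$. Adding (1) over the $n$ individuals therefore gives $\mathbb E[\mathrm{SC}_q(P)]\le\bigl(1+\frac{k}{k-q+1}\bigr)\mathrm{SC}_q(P^*)$. $\square$

Inequality (1) also shows why the shorter route gives a better constant. Averaging the distances $d(i,j)\le r_i+r_j$ over the panel, as in [1], multiplies both terms by $\frac{k}{k-q+1}$. In (1), the term $r_i$ is left alone.

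The next theorem, which is not needed for Theorem 1, shows that there is no further slack.

**Theorem 2.** *Let $q>k/2$.*

*(a) For all such $k$ and $q$, some perfectly fair algorithm has representation exactly $\frac{k-q+1}{2k-q+1}$.*

*(b) If $k\to\infty$ and $q/k\to\gamma$, then $\mathsf{repr}_q(\mathcal U_k)\to\frac{1-\gamma}{2-\gamma}$.*

*Proof.* Theorem 1 gives both lower bounds. For the upper bounds, take a star with $m$ edges of length $1$. Place one individual at each leaf and the other $n-m\ge k$ at the hub. A panel drawn entirely from the hub has social cost $m$, so the optimum is at most $m$.

(a) Consider the following perfectly fair algorithm. If $k$ divides $n$, it splits $N$ into consecutive blocks of size $k$ and returns a uniformly random block. Otherwise it runs $\mathcal U_k$.

Let $n$ be a large multiple of $k$, let $m=k-q+1$, and put individuals $1,\dots,m$ at the leaves. The first block has only $q-1$ members at the hub, so it costs each of the $n-m$ hub individuals $1$. Every other block has social cost $m$. The expected social cost is therefore at least

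$$
\frac kn(n-m)+\Bigl(1-\frac kn\Bigr)m,
$$

which tends to $k+m$ as $n\to\infty$. Hence the representation is at most $\frac m{k+m}=\frac{k-q+1}{2k-q+1}$.

(b) Fix a rational $p\in(1-\gamma,1)$, and for each $k$ take a star as above with $m=pn$. The number of hub members on a uniform panel is hypergeometric, with mean $(1-p)k$ and variance at most $k/4$. Since $1-p<\gamma$, Chebyshev's inequality shows that this number is at most $q-2$ with probability $1-o(1)$.

In that event, each hub individual pays $1$. Each leaf individual pays $2$, because only she and the hub members are closer to her than $2$. The social cost is then $n+m$, so $\mathsf{repr}_q(\mathcal U_k)\le\frac{p}{1+p}+o(1)$. Now let $p$ decrease to $1-\gamma$. $\square$

## 4 Representation from Relaxed Fairness when $q\le k/2$

The majority hypothesis in Theorem 1 cannot be dropped. For completeness we include the impossibility result of [1], using essentially their instance.

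**Theorem 3** ([1, Theorem 3])**.** *Let $q\le k/2$ and $\kappa=q+(k\bmod q)$. If $\mathsf{fairness}(\mathcal A)\ge\phi>\kappa/k$, then $\mathsf{repr}_q(\mathcal A)=0$.*

*Proof.* Split $k-\kappa$ individuals into small groups of size $q$, and put everyone else in one large group. Distances are $0$ within groups and $1$ across groups. The small groups together with $\kappa\ge q$ members of the large group form a panel of cost $0$. A panel that gives the large group more than $\kappa$ seats leaves some small group with fewer than $q$, and so costs at least $1$.

Put $\delta=(\phi k-\kappa)/2>0$. For large $n$, the expected number of seats of the large group is at least $(n-k)\phi k/n\ge\kappa+\delta$. As it never has more than $k$ seats, it has more than $\kappa$ with probability at least $\delta/k$. The expected social cost is thus at least $\delta/k$, while the optimum is $0$. $\square$

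With less fairness, positive representation is possible. The algorithm RANDOMREPLACE of [1] starts from a panel $Q$ and draws a uniformly random set $S\subseteq N$ of size $q$. Members of $S\cap Q$ keep their seats. Each $j\in S\setminus Q$, in turn, looks at the seats of her $q$ closest members of $Q$ and takes one that no member of $S$ holds. Such a seat exists, since the other members of $S$ hold at most $q-1$ seats.

The analysis in [1] counts, by contradiction, the close panelists that an individual loses and gains. Following the seats makes that count unnecessary.

**Theorem 4** ([1, Theorem 4])**.** *Let $1\le q\le k$, and suppose that the starting panel satisfies $\alpha\cdot\mathrm{SC}_q(Q)\le\min_{P'}\mathrm{SC}_q(P')$. Then RANDOMREPLACE has fairness at least $q/k$ and representation at least $\alpha/(q+1)$.*

*Proof.* The output $P$ contains $S$, so everyone is selected with probability at least $q/n$.

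Put $r_i=c_q(i,Q)$ and $t=\max_{j\in S}r_j$. Each seat changes hands at most once, and its new holder is within $t$ of its old holder. So $q$ seats that were within $r_i$ of $i$ are now within $r_i+t$ of $i$, which gives

$$
c_q(i,P)\ \le\ r_i+t\ \le\ r_i+\sum_{j\in S}r_j.
$$

The last sum has expectation $\frac qn\mathrm{SC}_q(Q)$. Adding over $i$ gives $\mathbb E[\mathrm{SC}_q(P)]\le(q+1)\,\mathrm{SC}_q(Q)$. $\square$

## 5 Discussion

Inequality (1) holds for each individual separately, and its proof does not use the optimality of $P^*$. It therefore applies to objectives between the total and the maximum cost, which Ebadian et al. [1] proposed for further study.

For instance, let $q>k/2$ and $1\le p<\infty$, and let $P^*$ minimize the $\ell_p$ norm of the cost vector. By the first inequality in (1), the cost vector of $P$ has norm at most $\|r\|_p+n^{1/p}t$. Moreover, $(k-q+1)t^p\le\sum_{j\in P}r_j^p$. Since $\mathbb E[t]\le\mathbb E[t^p]^{1/p}$, the expected $\ell_p$ cost of any perfectly fair algorithm is at most $1+\bigl(\frac{k}{k-q+1}\bigr)^{1/p}$ times the optimum.

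Theorem 2 identifies what perfect fairness guarantees on its own. A perfectly fair algorithm that inspects the metric may do better, although by [1, Theorem 2] its representation cannot exceed $2\cdot\frac{k-q+1}{k+1}$. We leave the exact value for such algorithms open.
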